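# Distributed Control of Descriptor Networks: Near-Optimal $\mathcal H_\infty$ Performance with Quasi-Polylogarithmic Radius on Lines and Planar Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider possibly unstable or improper networks whose sites lie on a line or a planar grid, interact only with their neighbors, and each carry a command. We prove that any stabilizing centralized controller can be replaced by distributed control laws that exchange only commands and measurements, over delay-free links. The loss is at most $\varepsilon$, both in $\mathcal H_\infty$ performance and in the inverse of the coprime factor stability margin. For fixed $\varepsilon$, local dimension and centralized closed-loop gain, the communication radius is $\exp\big(O((\log\log (n(1+\kappa)))^2)\big)$. Here $n$ is the number of signals and $\kappa$ is the Lipschitz constant of the frequency response in the gap metric. No spatial decay, symmetry or quadratic invariance is assumed. The result follows from a bound, valid for every topology, on the ranks of a near-optimal controller across all cuts of a given hierarchy of areas.

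## I. Introduction

### A. Motivation

Sperilă, Oară, Ciubotaru and Sabău [1] design robust control laws $u=\Phi u+\Gamma y$ with sparse $\Phi$ and $\Gamma$, known as Network Realization Functions (NRFs) [2]. When the available coprime factorizations do not support the desired sparsity, they pass to a nearby model that does, and let the stability margin absorb the difference. This method of *augmented sparsity* needs a good surrogate model. It does not say how much sparsity a general network permits, or at what cost in performance. Both the dependence on the factorization and the suboptimality gap are pointed out in [2, Remark III.12]. We ask how sparse an NRF can be while retaining almost all of the centralized performance and robustness.

Convex synthesis methods [3]–[5] work within a prescribed structure and do not, by themselves, bound the loss against centralized control. The usual route to such bounds is spatial decay, established for spatially invariant systems in [6]. For heterogeneous networks, the strongest guarantees known to us are those of Shin *et al.* [7] and Zhou and Matias [8]. They give a radius independent of network size, for discrete-time linear-quadratic state feedback under uniform stabilizability and detectability. The decay length guaranteed in [7] is polynomial in the corresponding constants. In descriptor networks there may be no decay at all (see Section V).

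A second line of work uses low rank in place of decay. Rice and Verhaegen [9] compute structured controllers for chains by iterations with order reduction. Massei and Saluzzi [10] bound the off-diagonal singular values of Riccati solutions, assuming that the numerical range of the state matrix lies in the left half-plane. We also work with ranks, but treat $\mathcal H_\infty$ output feedback without that assumption. We do not approximate the given centralized controller. We construct another one, with almost the same closed-loop bounds.

### B. Paper structure and contributions

Section II fixes the notation and Section III-A states the problem. The contributions are as follows.

1. In Section III-B, we consider any network and any hierarchy of areas. We show that a near-optimal controller can be chosen whose rank across each area's boundary exceeds the plant's rank bound by a controlled factor. For fixed depth, tolerance and closed-loop gain, this factor is polylogarithmic in $n(1+\kappa)$.
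2. In Section III-C, we deduce the radius bound for lines and planar grids with local coupling and a command at every site. This gives sparse NRFs with a $1-\varepsilon$ fraction of the best centralized stability margin.
3. In Section IV, we give the construction. Once a centralized controller is known, it needs neither a surrogate model nor a bilinear matrix inequality.
4. In Section V, we show that exchanging commands is essential, and that the linear dependence on the coupling rank cannot be improved.

Section VI concludes the paper, and the proofs are collected in the Appendix.

## II. Preliminaries

### A. Nomenclature and definitions

We write $\|\cdot\|$ for the spectral norm, $\operatorname{Re}A:=(A+A^*)/2$ and $\operatorname{Im}A:=(A-A^*)/(2\mathrm i)$. Transfer function matrices (TFMs) are real-rational. We express them in the variable $z=(1-s)/(1+s)$ in continuous time, and in the unit delay $z$ in discrete time. Thus $\mathcal{RH}_\infty$ consists of the TFMs without poles in the closed unit disc $\overline{\mathbb D}$. The notation $Y(\infty)$ refers to the original frequency variable.

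The scalar elements of $\mathcal{RH}_\infty$ form a principal ideal domain, so Smith forms are available [11]. A matrix is *unimodular* if it and its inverse are in $\mathcal{RH}_\infty$. We denote by $\mathcal A$ the matrix functions that are analytic near $\overline{\mathbb D}$ and have real Taylor coefficients.

Every scalar signal is attached to a *site*. For a set $S$ of sites, $I_S$ is the coordinate projector onto its signals. The *cut rank* of a TFM $Z$ is the normal rank
$$\operatorname{cr}_S(Z):=\operatorname{rank}(I_SZ-ZI_S)=\operatorname{rank}Z[S,S^c]+\operatorname{rank}Z[S^c,S].$$
It is subadditive under sums and products, and invariant under inversion.

A *hierarchy* of depth $h\ge1$ is a sequence $\mathcal P_0,\dots,\mathcal P_h$ of partitions of the sites, each refining the next, with $\mathcal P_h$ having a single member. The members are called *areas*, and areas at different levels are regarded as distinct. Put
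$$\mathbb E_jZ:=\sum_{S\in\mathcal P_j}I_SZI_S .$$
This map is a contraction. We call $Z$ *$j$-diagonal* if $\mathbb E_jZ=Z$.

We use the operator monotonicity of the logarithm, along with two further facts.

**(F1)** (von Neumann's inequality [12].) If $\operatorname{Re}A\succ0$ and $f$ is bounded and analytic in the open right half-plane, then $\|f(A)\|\le\sup|f|$.

**(F2)** ([13, Corollary 2].) Let $\widehat\Sigma$ be the sample covariance of $p$ independent centered real Gaussian vectors with covariance $\Sigma$. For $t\ge1$, put $x:=(t+\operatorname{tr}\Sigma/\|\Sigma\|)/p$. With probability at least $1-e^{-t}$, we have $\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\max(\sqrt x,x)$, where $C$ is an absolute constant.

### B. Closed loops as projections

The network's TFM $G$, possibly improper, maps disturbances and commands $(w,u)$ to regulated outputs and measurements $(e,y)$. Its block from $u$ to $y$ is $G_{22}$. The signals $w$ and $e$ may be absent. Let $n$ be the total dimension of $(w,u,y,e)$, and let $D_w,D_u,D_y,D_e$ be the four coordinate projectors. A sum of some of them is called a *selector*. Put $D_c:=D_u+D_y$.

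Let $V\in\mathcal{RH}_\infty$ be a stacked right coprime factorization of $G$, with rows ordered as $(w,u,y,e)$. Away from the poles of $G$, the range of $V(z)$ is the graph of $G(z)$. Let $P(z)$ be the orthogonal projector onto this range, and define
$$\kappa:=\max_\theta\Big\|\frac{d}{d\theta}P(e^{\mathrm i\theta})\Big\| .$$
This number is finite and depends only on $G$. It is at most $\max_\theta\|dV/d\theta\|/\sigma_{\min}(V)$.

For a controller $u=Ky$, put $K^0:=\operatorname{diag}(0,K)$. Up to the same ordering of signals, define
$$\Pi(K):=\begin{bmatrix}I\\G\end{bmatrix}(I-K^0G)^{-1}\begin{bmatrix}I&-K^0\end{bmatrix}.$$
We call $K$ *stabilizing* if $\Pi(K)\in\mathcal{RH}_\infty$. For the strongly stabilizable and detectable realizations of [1], this is the usual notion. In that case $\Pi=\Pi(K)$ is the parallel projection of the loop [14], and on $\overline{\mathbb D}$ it satisfies
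$$\Pi^2=\Pi,\qquad \operatorname{range}\Pi=\operatorname{range}V,\qquad D_w\Pi=D_w,\qquad \Pi D_e=0. \tag{1}$$

The block $D_e\Pi D_w$ is the closed-loop map from $w$ to $e$. The number $b(K):=\|D_c\Pi D_c\|_\infty^{-1}$ is the stability margin: $K$ stabilizes every perturbation of the normalized coprime factors of $G_{22}$ of norm less than $b(K)$ [15]. Its supremum over $K$ is denoted by $b_{\rm opt}$.

Let $L=[\,Y\ \ {-X}\,]\in\mathcal{RH}_\infty$ act on $(u,y)$, with $Y$ square, and define
$$\mathcal L:=\begin{bmatrix}I&0&0\\0&L&0\end{bmatrix},\qquad \Pi_L:=V(\mathcal LV)^{-1}\mathcal L. \tag{2}$$
We call $L$ *admissible* if $\mathcal LV$ is unimodular. This is an open condition, and $\Pi_L$ is continuous in $L$. Multiplying $L$ on the left by a unimodular matrix changes neither admissibility nor $\Pi_L$.

If $L$ is admissible and $Y(\infty)$ is invertible, then $K=Y^{-1}X$ is a left coprime factorization of a proper stabilizing controller, with $\Pi(K)=\Pi_L$. If the diagonal part $Y^{\rm diag}(\infty)$ is also invertible, then
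$$\Phi:=I-(Y^{\rm diag})^{-1}Y,\qquad \Gamma:=(Y^{\rm diag})^{-1}X \tag{3}$$
is a proper NRF pair of $K$ that inherits the sparsity of $L$ [2]. A disturbance $\zeta$ on the communicated commands turns $u=\Phi(u+\zeta)+\Gamma y$ into $Yu-Xy=(Y^{\rm diag}-Y)\zeta$. All closed-loop maps from $\zeta$ are therefore stable.

## III. Theoretical results

### A. Problem statement

Fix any stabilizing controller $K_*$ and a tolerance $\varepsilon\in(0,1]$, and put
$$\Pi_*:=\Pi(K_*),\qquad\gamma:=\|\Pi_*\|_\infty\ge1,\qquad\Lambda:=16\,n(1+\kappa)\gamma/\varepsilon .$$
We seek a structured stabilizing controller $K$ such that
$$\|D_1\Pi(K)D_2\|_\infty\le\|D_1\Pi_*D_2\|_\infty+\varepsilon\quad\text{for all selectors }D_1,D_2. \tag{4}$$
One controller must thus preserve performance, robustness and control effort together.

### B. Near-optimal controllers of small cut rank

The first result makes no assumption on the network's topology.

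**Theorem III.1.** *Consider a hierarchy of depth $h$ and numbers $k_S\ge1$ such that $\operatorname{cr}_S(G)\le k_S$ for every area $S$. Then there is an admissible $L=[\,Y\ \ {-X}\,]$, with $Y(\infty)$ invertible, such that:*

**(a)** *the controller $K=Y^{-1}X$ satisfies (4), with strict inequality;*

**(b)** *for every area, $\operatorname{cr}_S(L)\le Mk_S$ and hence $\operatorname{cr}_S(K)\le 2Mk_S$, where*
$$M=(\ln\Lambda)^{C\gamma^6\varepsilon^{-1}\ln(h+1)}$$
*and $C$ is an absolute constant.*

*Proof.* See the Appendix. ∎

### C. Robust stabilization with sparse NRFs

Let the sites now be $\{1,\dots,\ell\}^d$, with $\ell\ge2$ and $d\in\{1,2\}$, and measure distances in the maximum norm. An NRF pair has *radius* at most $r$ if the entries of $\Phi$ and $\Gamma$ vanish between sites more than $r$ apart. The *dyadic hierarchy* has depth $h=\lceil\log_2\ell\rceil$, and $\mathcal P_j$ consists of the nonempty intersections of the grid with the aligned boxes of side $2^j$.

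**Theorem III.2.** *Suppose that every site carries at least one command and at most $\nu$ signals, and that*
$$\operatorname{cr}_S(G)\le\nu\,2^{j(d-1)}\quad\text{for all } j \text{ and } S\in\mathcal P_j. \tag{5}$$
*Then, for an absolute constant $C$:*

**(a)** *there is a stabilizing controller that satisfies (4) and has an NRF implementation (3), with $L$ admissible, of radius*
$$r\le\nu\exp\!\big(C\gamma^6\varepsilon^{-1}(\ln\ln\Lambda)^2\big); \tag{6}$$

**(b)** *there is such an implementation of a controller that stabilizes $G_{22}$ with $b(K)\ge(1-\varepsilon)b_{\rm opt}$, whose radius obeys (6) with $\gamma=2/b_{\rm opt}$ and with $\kappa$ computed for $G_{22}$.*

*Proof.* See the Appendix. ∎

**Remark III.1.** Condition (5) holds for every locally coupled descriptor network. Let $G=\mathsf C(s\mathsf E-\mathsf A)^{-1}\mathsf B+\mathsf D$, with at most $\nu_0$ descriptor variables and signals per site, and let all five matrices couple only sites at distance at most $1$. An area in $\mathcal P_j$ has at most $4\cdot2^{j(d-1)}$ boundary sites. Each of $s\mathsf E-\mathsf A$, $\mathsf B$, $\mathsf C$ and $\mathsf D$ therefore has cut rank at most $8\nu_02^{j(d-1)}$, and (5) holds with $\nu=32\nu_0$. The same count covers rings and tori.

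**Remark III.2.** The factors $Y$ and $X$ can be completed to a doubly coprime factorization of $G_{22}$ [11]. For that factorization, the zero Youla parameter solves the sparsity equations of [1, Proposition III.1] for the pattern of radius $r$. Thus, under the hypotheses of Theorem III.2, the network itself always has a factorization that supports a sparse and nearly optimal design.

**Remark III.3.** As in the example of [1], $\Phi$ may have direct feedthrough, and the links have no delay. We do not bound the order of the subcontrollers. The gains from link disturbances are finite, but we do not estimate them.

## IV. A procedure for augmented sparsity

The block-diagonal part $\mathbb E_j\Pi_*$ obeys the same norm bounds as $\Pi_*$ and needs no communication between the areas of $\mathcal P_j$. It also acts as a valid closed loop, except on a few frequency-dependent directions through which these areas interact. We therefore use, in each direction, a level at which it is valid. The difficulty is to make this choice causally, for all levels at once, and with almost no increase in norm.

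### A. Procedure setup

We work under the hypotheses of Theorem III.1. For a small absolute constant $c_0$ and a large one $C_0$, put
$$\delta:=c_0\varepsilon\gamma^{-6},\qquad q:=\lceil\log_2(h+1)\rceil,\qquad\eta:=\delta/q,$$
$$T:=\lceil\pi(1+\kappa)/\delta\rceil,\qquad\lambda:=2(1+\ln(nT)),\qquad\beta:=C_0\eta^{-1}\ln\lambda .$$
In this section and its proofs, the constants in $O(\cdot)$ are absolute and independent of $c_0$ and $C_0$. Each of $h,q,\gamma,\lambda,1/\delta$ is at most $e^\beta$.

A matrix is called *$j$-adapted* if it is $j$-diagonal and commutes with all selectors. We write $\mathcal T(A):=\sum DAD$, summed over $D\in\{D_w,D_u,D_y,D_e\}$.

*Step 1.* For $a\in\mathbb Z/T\mathbb Z$, let $z_a:=e^{2\pi\mathrm ia/T}$, and let $\mathcal I_a$ be the closed arc of length $2\pi/T$ centered at $z_a$. Put $P_a:=P(z_a)$, $J_a:=2P_a-I$ and $J_{j,a}:=\mathbb E_jJ_a$. On $\mathcal I_a$ we have $\|P(z)-P_a\|\le\delta$. Let $E_{j,a}$ be the orthogonal projector onto the sum of the ranges of
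$$DI_SP_a(I-I_S),\qquad S\in\mathcal P_j,\quad D\in\{D_w,D_u,D_y,D_e\}.$$

*Step 2.* With $|a-b|$ denoting cyclic distance, solve the linear equations
$$v_a=E_{j,a}+\alpha\,\mathcal T(J_{j,a}v_aJ_{j,a})+\frac1{4\lambda}\sum_b\frac{v_b}{1+|a-b|}. \tag{7}$$
Call the solution $v_{j,a}$ for $\alpha=1/64$, and $\hat v_{j,a}$ for $\alpha=1/4$. This is a matrix version of Rubio de Francia's construction of weights [16]. Define
$$g(z):=\frac1{1+T(1-z)},\qquad H_j(z):=\sum_bg(z/z_b)\,v_{j,b},$$
and define $\widehat H_j$ in the same way from $\hat v_{j,b}$.

**Lemma IV.1.** *For all $a$, all $j\le i$ and all $S\in\mathcal P_j$:*

**(a)** *$E_{j,a}$ is $j$-adapted, $\operatorname{tr}(I_SE_{j,a})\le4k_S$, and $0=E_{h,a}\preceq E_{i,a}\preceq E_{j,a}$. Moreover,*
$$P_a-\mathbb E_jP_a=E_{j,a}(P_a-\mathbb E_jP_a)E_{j,a}.$$

**(b)** *Both solutions of (7) exist, are unique and $j$-adapted, and lie between $E_{j,a}$ and $2I$. Moreover,*
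$$J_av_{j,a}J_a\preceq528\,v_{j,a},\qquad v_{i,a}\preceq2\hat v_{j,a},\qquad\operatorname{tr}(I_S\hat v_{j,a})\le8k_S .$$

**(c)** *$H_j\in\mathcal A$ and $\operatorname{Re}H_j\succeq0$ on $\overline{\mathbb D}$. On $\mathcal I_a$,*
$$\tfrac1{18}v_{j,a}\preceq\operatorname{Re}H_j\preceq4\lambda v_{j,a},\qquad\pm\operatorname{Im}H_j\preceq4\lambda v_{j,a}.$$
*The same holds for $\widehat H_j$ and $\hat v_{j,a}$.*

*Proof.* See the Appendix. ∎

*Step 3.* Define the $j$-adapted functions in $\mathcal A$
$$\Theta_j:=\frac{\pi}{2\beta}\log(I+e^\beta H_j),\qquad\sigma_j:=\sin\Theta_j,\qquad\chi_j:=\cos\Theta_j .$$
Logarithms of functions with positive real part are a classical source of scalar analytic cutoffs [17]. The next result shows that our matrix cutoffs are almost Hermitian and almost commute with the plant's graph projector.

**Lemma IV.2.** *For every $j$ and $a$, there are Hermitian matrices $s,c$ with $s^2+c^2=I$ such that, for $z\in\mathcal I_a$:*

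**(a)** *the matrices $\sigma_j(z)-s$, $\chi_j(z)-c$, $sP_a-P_as$, $cP_a-P_ac$, $cE_{j,a}$ and $(I-s)E_{j,a}$ have norm at most $\eta$;*

**(b)** *each of $\sigma_j(z)$ and $\chi_j(z)-I$ can be written both as $v_{j,a}^{1/2}Q$ and as $Q'v_{j,a}^{1/2}$, with $\|Q\|,\|Q'\|=O(\lambda e^\beta)$.*

*Proof.* See the Appendix. ∎

### B. Gluing the levels and reducing the ranks

*Step 4.* Put $Z_{[k,k]}:=\mathbb E_k\Pi_*$. For $k<l$ and $j=\lfloor(k+l)/2\rfloor$, put
$$Z_{[k,l]}:=\chi_jZ_{[k,j]}\chi_j+\sigma_jZ_{[j+1,l]}\sigma_j. \tag{8}$$
Finally, let $Z:=Z_{[0,h]}$.

Gluing with an almost commuting quadratic partition of unity is familiar from quasicentral approximate units [18]. The bisection in (8) makes errors accumulate over $q$ stages rather than $h$. A similar stable choice of a threshold arises in the interior point problem of differential privacy [19].

**Proposition IV.1.** *The function $Z\in\mathcal A$ satisfies:*

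**(a)** *$D_wZ=D_w$ and $ZD_e=0$;*

**(b)** *$\|D_1ZD_2\|_\infty\le\|D_1\Pi_*D_2\|_\infty+O(\gamma\delta)$ for all selectors;*

**(c)** *$\|(Z-I)P\|+\|(I-P)Z\|=O(\gamma\delta)$ on the unit circle.*

*Proof.* See the Appendix. ∎

The next result produces exact rank bounds. Its proof uses Gaussian sketching of a matrix product, as in [20].

**Proposition IV.2.** *There is $\widetilde Z\in\mathcal{RH}_\infty$ with $\|\widetilde Z-Z\|_\infty\le\delta$ and $\operatorname{cr}_S(\widetilde Z)\le e^{O(\beta)}k_S$ for every area $S$.*

*Proof.* See the Appendix. ∎

### C. Controller recovery and NRF implementability

The TFM $\widetilde Z$ is only approximately a closed loop. Dividing one of its blocks by another may fail to stabilize an unstable plant. We instead transport a basis from the center of the disc outwards, in the spirit of Kato's transport along a path of projections [21].

*Step 5.* Let $\widetilde Z_c$ be the diagonal block of $\widetilde Z$ on $(u,y)$. Put $t:=\lceil16\gamma\ln T\rceil$ and $\rho_i:=1-T^{-2i/t}$. For a real $z_\circ$ that is not a pole of $G$, define
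$$L(z):=\begin{bmatrix}I&G_{22}(z_\circ)^\top\end{bmatrix}\widetilde Z_c(\rho_0z)\,\widetilde Z_c(\rho_1z)\cdots\widetilde Z_c(\rho_tz). \tag{9}$$

**Proposition IV.3.** *If $z_\circ$ is close enough to $0$, then $L$ is admissible and $\operatorname{cr}_S(L)\le e^{O(\beta)}k_S$ for every area. Moreover, for all selectors,*
$$\|D_1\Pi_LD_2\|_\infty\le\|D_1\Pi_*D_2\|_\infty+\varepsilon/2 .$$

*Proof.* See the Appendix. ∎

It remains to turn rank bounds into sparsity. On the grid of Section III-C, a *circuit* for $L$ is a representation
$$\xi=\mathsf A\xi+\mathsf B\omega,\qquad L\omega=\mathsf C\xi+\mathsf D\omega,\qquad\omega=(u,y).$$
Here each entry of $\xi$ is attached to a site, $\mathsf A$ is strictly lower triangular, and all four matrices belong to $\mathcal{RH}_\infty$ and couple only sites at distance at most $1$. The *load* is the largest number of entries of $\xi$ at one site.

**Lemma IV.3.** *If $\operatorname{cr}_S(L)\le k2^{j(d-1)}$ for all $j$ and $S\in\mathcal P_j$, with $k\ge1$, then $L$ has a circuit of load $O(kh)$.*

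**Lemma IV.4.** *Suppose that every site carries a command, and let $L$ be admissible with a circuit of load $k$. Then there are TFMs $L'\in\mathcal{RH}_\infty$ arbitrarily close to $L$, and unimodular $U$, such that $UL'$ couples only sites at distance at most $32k+4$.*

*Proofs.* See the Appendix. ∎

Lemma IV.3 combines the nested bases of hierarchically semiseparable matrices [22] with a standard crossbar layout. In Lemma IV.4, a small perturbation makes the internal signals recoverable from nearby commands and measurements. Signaling through commands goes back at least to the control-sharing problems of [23].

## V. Examples

### A. Heterogeneous rings

The numerical example of [1] is a ring of identical subsystems. Consider instead any well-posed ring
$$y_i=G_{y,i}\,y_{i-1}+G_{u,i}\,u_i,\qquad i\in\mathbb Z/\ell\mathbb Z,$$
with arbitrary scalar TFMs, which may be distinct, unstable and improper. Only two couplings cross the boundary of an interval, so Theorem III.2 applies with $\nu=2$, whatever the subsystems' orders.

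Suppose that $b_{\rm opt}$ stays bounded below and that $\kappa$ grows at most polynomially in $\ell$. Then any fixed fraction below one of $b_{\rm opt}$ is attained with radius $\exp(O((\log\log\ell)^2))$.

### B. A network without spatial decay

On a line of $\ell\ge4k$ sites, with $k\ge2$ and one command and one measurement per site, let
$$y_{\ell+1-i}=\frac1{s-1}\,u_i,\qquad i=1,\dots,k,$$
and let all other measurements vanish. This network has a nearest-neighbor descriptor realization with $k$ chains of algebraic equations. Its cut ranks are at most $k$, and $\kappa=1/2$. The gains $u_i=-(1+\sqrt2)\,y_{\ell+1-i}$ give $\gamma=(4+2\sqrt2)^{1/2}<3$.

Let $K$ be any stabilizing controller, and let $K'$ be its $k\times k$ block from these measurements to these commands. One block of $\Pi(K)$ is $((s-1)I-K')^{-1}$. If $K'$ were singular, it would have a rational null vector $x$ that is finite and nonzero at $s=1$. The block would map $x$ to $x/(s-1)$, contradicting stability. Hence $\operatorname{rank}K'=k$, which has three consequences.

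1. The factor $k_S$ in Theorem III.1 is necessary.
2. An NRF of radius $r$ has cut rank at most $4r$ across the middle of the line. Hence $r\ge k/4$, and the factor $\nu$ in (6) is necessary.
3. With $\Phi=0$, stabilization alone requires $r>\ell/2$. With commands exchanged, radius $k\exp(O((\log\log\ell)^2))$ gives (4) for any fixed $\varepsilon$.

## VI. Conclusion

On locally coupled lines and planar grids with a command at every site, sparse NRFs retain nearly all of the centralized $\mathcal H_\infty$ performance and robustness. For fixed tolerance, local dimension and closed-loop gain, their radius grows more slowly than any power of the network's size or of $\kappa$. We have not determined the optimal growth rate, or whether $\kappa$ can be removed from the bound. Theorem III.1 also applies to three-dimensional grids, but our conversion of ranks into a radius does not.

## Appendix

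**Proof of Lemma IV.1.** We omit the index $a$ where possible.

(a) At a point that is not a pole of $G$, consider the graph vectors supported in $S$ and those supported in $S^c$. They form two orthogonal subspaces, whose sum has codimension
$$\operatorname{rank}G[S^c,S]+\operatorname{rank}G[S,S^c]\le k_S$$
in the graph. Their projectors commute with $I_S$, so $\operatorname{rank}I_SP(I-I_S)\le k_S$. By continuity, this also holds at poles, and the trace bound follows.

Adaptedness and $E_h=0$ are immediate. For $S'\in\mathcal P_i$, we have
$$I_{S'}P(I-I_{S'})=\sum_{S\in\mathcal P_j,\ S\subseteq S'}I_SP(I-I_S)(I-I_{S'}),$$
which gives $E_i\preceq E_j$. Finally, $P-\mathbb E_jP=\sum_SI_SP(I-I_S)$ is Hermitian, and its range lies in that of $E_j$.

(b) Since $\sum_b(1+|b|)^{-1}\le\lambda$, the linear part of (7) is a positive map of norm at most $1/2$. It preserves $j$-adaptedness. Its Neumann series gives existence, uniqueness and $E_j\preceq v\preceq2I$. On positive semidefinite families, this map also multiplies $\max_a\operatorname{tr}(I_Sv_a)$ by at most $1/2$, because $J_j$ is a $j$-diagonal contraction. This proves the trace bound.

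For $i\ge j$, part (a) shows that $\Delta:=J_i-J_j$ satisfies $\Delta=E_j\Delta E_j$, and $\|\Delta\|\le2$. Hence, for $0\preceq v\preceq2I$,
$$J_ivJ_i\preceq2J_jvJ_j+2\Delta v\Delta\preceq2J_jvJ_j+16E_j. \tag{10}$$
Every $A\succeq0$ satisfies $A\preceq4\mathcal T(A)$, so (7) gives $J_jv_jJ_j\preceq256v_j$. Taking $i=h$ in (10) yields $Jv_jJ\preceq528v_j$.

Now substitute $2\hat v_j$ into the right-hand side of the equation for $v_i$. By (10), the result is at most
$$\tfrac32E_{j,a}+\tfrac1{16}\mathcal T(J_{j,a}\hat v_{j,a}J_{j,a})+\frac2{4\lambda}\sum_b\frac{\hat v_{j,b}}{1+|a-b|}\ \preceq\ 2\hat v_{j,a}.$$
Monotone iteration gives $v_i\preceq2\hat v_j$.

(c) The function $g$ is analytic, with positive real part, on $|z|<1+1/T$. By uniqueness, $v_{j,-a}=\overline{v_{j,a}}$, so $H_j$ has real coefficients. For $|\theta|\le\pi/T$, we have $\operatorname{Re}g(e^{\mathrm i\theta})\ge(1+\pi)^{-2}>1/18$, which gives the lower bound.

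On the circle, $|g(z)|\le1/\max(1,T|1-z|)$. Thus $|g(z/z_b)|\le(1+|a-b|)^{-1}$ for $z\in\mathcal I_a$. The upper bounds follow because (7) implies $\sum_bv_b/(1+|a-b|)\preceq4\lambda v_a$. ∎

**Proof of Lemma IV.2.** Omit $j$ and $a$, and put
$$\Theta^\circ:=\frac\pi{2\beta}\log(I+e^\beta v),\qquad s:=\sin\Theta^\circ,\qquad c:=\cos\Theta^\circ .$$

(a) Write $N:=I+e^\beta H(z)=A+\mathrm iB$, with $A$ and $B$ Hermitian. Lemma IV.1(c) gives $\pm B\preceq72\lambda A$, so $BA^{-1}B\preceq(72\lambda)^2A$. For $x\ge0$,
$$\operatorname{Re}(N+xI)^{-1}=\big(A+xI+B(A+xI)^{-1}B\big)^{-1}.$$
This lies between $((1+(72\lambda)^2)A+xI)^{-1}$ and $(A+xI)^{-1}$. The formula $\log N=\int_0^\infty\big((1+x)^{-1}I-(N+xI)^{-1}\big)dx$ therefore gives
$$0\preceq\operatorname{Re}\log N-\log A\preceq\ln(1+(72\lambda)^2)\,I .$$

By (F1), $\|e^{\mathrm ix\log N}\|\le e^{\pi|x|/2}$ for real $x$. Differentiating at $x=0$ gives $\|\operatorname{Im}\log N\|\le\pi/2$. Operator monotonicity and Lemma IV.1(c) give $\|\log A-\log(I+e^\beta v)\|\le\ln(18\lambda)$. Altogether,
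$$\|\Theta(z)-\Theta^\circ\|=O(\beta^{-1}\ln\lambda)=O(\eta/C_0).$$
Since $\Theta^\circ$ is Hermitian, $\|e^{\pm\mathrm i\Theta}-e^{\pm\mathrm i\Theta^\circ}\|\le e^{\|\Theta-\Theta^\circ\|}-1$. This proves the first two bounds.

We have $J^2=I$ and $JvJ\preceq528v$. Operator monotonicity, followed by conjugation with $J$, gives $\|J\Theta^\circ J-\Theta^\circ\|=O(1/\beta)$. The same bound follows for $JsJ-s$ and $JcJ-c$, which proves the two commutator bounds.

Let $\Xi:=e^{-\beta}I+v$. Then $E\preceq\Xi\preceq3I$, so $\|\Xi^{-1/2}E\|\le1$ and
$$\|(\log\Xi)E\|\le\max_{0<x\le3}\sqrt x\,|\ln x|\le2 .$$
Since $\Theta^\circ-\frac\pi2I=\frac\pi{2\beta}\log\Xi$, we get $\|(\Theta^\circ-\frac\pi2I)E\|\le\pi/\beta$. Both $|\cos x|$ and $|1-\sin x|$ are at most $|x-\pi/2|$, which proves the last two bounds.

(b) We have
$$\log(I+e^\beta H)=e^\beta H\int_0^1(I+xe^\beta H)^{-1}dx,$$
and the integrand is a contraction. Also, $\|\Theta(z)\|\le3$. Hence each of $\sin\Theta$ and $\cos\Theta-I$ is $H$ times a matrix of norm $O(e^\beta)$ that commutes with $H$. By Lemma IV.1(c), $H=v^{1/2}Q_0v^{1/2}$ with $\|Q_0\|\le8\lambda$. ∎

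**Proof of Proposition IV.1.** Part (a) holds for every $\mathbb E_k\Pi_*$. It is preserved by (8), because the cutoffs commute with selectors and $\chi_j^2+\sigma_j^2=I$.

By Lemma IV.2, the block row and the block column formed by $\chi_j,\sigma_j$ have norm at most $1+2\eta$. The recursion has depth at most $q$, so
$$\|D_1Z_{[k,l]}D_2\|_\infty\le(1+2\eta)^{2q}\|D_1\Pi_*D_2\|_\infty\le e^{4\delta}\|D_1\Pi_*D_2\|_\infty .$$
This proves (b).

For (c), fix $z\in\mathcal I_a$, write $E_l:=E_{l,a}$, and define
$$\operatorname{def}_l(A):=\max\big\{\|(A-I)P_a(I-E_l)\|,\ \|(I-E_l)(I-P_a)A\|\big\}.$$
By Lemma IV.1(a), both $P_a(I-E_k)$ and $(I-E_k)(I-P_a)$ are $k$-diagonal. Multiplication by them therefore commutes with $\mathbb E_k$. Using (1) and $\|P(z)-P_a\|\le\delta$, we obtain
$$\operatorname{def}_k(\mathbb E_k\Pi_*)\le\operatorname{def}_k(\Pi_*)\le2\gamma\delta .$$

Consider (8), with $Z':=Z_{[k,j]}$ and $Z'':=Z_{[j+1,l]}$. Replacing $\chi_j,\sigma_j$ by $c,s$ changes the result by $O(\gamma\eta)$. Since $E_l\preceq E_j$, Lemma IV.2(a) gives
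$$cP_a(I-E_l)=P_a(I-E_j)c+O(\eta),\qquad sP_a(I-E_l)=P_a(I-E_l)s+O(\eta).$$
Using $c^2+s^2=I$, we find
$$(Z_{[k,l]}-I)P_a(I-E_l)=c\big[(Z'-I)P_a(I-E_j)\big]c+s\big[(Z''-I)P_a(I-E_l)\big]s+O(\gamma\eta).$$
In the same way,
$$(I-E_l)(I-P_a)Z_{[k,l]}=c\big[(I-E_j)(I-P_a)Z'\big]c+s\big[(I-E_l)(I-P_a)Z''\big]s+O(\gamma\eta).$$

Since $\|cAc+sBs\|\le\max(\|A\|,\|B\|)$, it follows that
$$\operatorname{def}_l(Z_{[k,l]})\le\max\{\operatorname{def}_j(Z'),\operatorname{def}_l(Z'')\}+O(\gamma\eta).$$
Thus $\operatorname{def}_h(Z)\le2\gamma\delta+O(q\gamma\eta)=O(\gamma\delta)$. Now use $E_h=0$ and replace $P_a$ by $P(z)$. ∎

**Proof of Proposition IV.2.** Put $\mu:=e^{20\beta}$.

*Low-rank approximation of $\widehat H_j$.* Fix $S\in\mathcal P_j$. The diagonal block of $\widehat H_j$ on $S$ is $A(z)B(z)$, where $A$ is the block row, and $B$ the block column, with blocks $g(z/z_b)^{1/2}\,\hat v_{j,b}[S,S]^{1/2}$. On the circle, Lemma IV.1 and its proof show that their squared spectral norms are $O(\lambda)$ and their squared Frobenius norms are $O(\lambda k_S)$.

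Let $\Omega$ have $p$ columns and independent real centered Gaussian entries of variance $1/p$. Stack the entrywise real and imaginary parts of $A(z)$ and $B(z)^\top$ into a real matrix $R$. Then $R\Omega\Omega^\top R^\top$ is a sample covariance for $RR^\top$. By (F2), for fixed $z$, $x\ge1$ and $p\ge k_S+x$,
$$\|A(\Omega\Omega^\top-I)B\|=O\Big(\lambda\sqrt{(k_S+x)/p}\Big)$$
with probability at least $1-e^{-x}$.

With probability at least $1/2$, we also have $\|\Omega\|_F^2\le2nT$. In that case the left-hand side is Lipschitz on the circle, with constant $(nT)^{O(1)}$. Take a union bound over a net of $\mu^2(nT)^{O(1)}$ points, with $x=O(\lambda+\beta)$. For some
$$p=O(\lambda^2\mu^4(k_S+x))\le e^{O(\beta)}k_S,$$
we obtain an $\Omega$ whose error is at most $\mu^{-2}/2$ on the whole circle.

Replace $A\Omega$ and $\Omega^\top B$ by sufficiently long Taylor polynomials, and take the entrywise real parts of the coefficients of their product. The last operation at most doubles the normal rank. It does not increase the error, since $\widehat H_j$ has real coefficients. Doing this for every $S$ gives a $j$-diagonal real polynomial $H'_j$ with
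$$\|H'_j-\widehat H_j\|_\infty\le\mu^{-2},\qquad\operatorname{rank}(I_SH'_j)\le e^{O(\beta)}k_S .$$

*Filters.* Put $F_j:=I-(I+\mu H'_j)^{-1}$. Since $\operatorname{Re}\widehat H_j\succeq0$, both $(I+\mu\widehat H_j)^{-1}$ and $I-(I+\mu\widehat H_j)^{-1}$ are contractions on $\overline{\mathbb D}$. Thus $F_j\in\mathcal{RH}_\infty$ is within $2/\mu$ of the latter, and $\|F_j\|_\infty\le1+2/\mu$. It is $j$-diagonal, with the same block ranks as $H'_j$.

If $y=(I+\mu\widehat H_j)^{-1}x$, then $\mu\,y^*(\operatorname{Re}\widehat H_j)y\le|x|^2$. The same is true for the adjoint. By Lemma IV.1(c), on $\mathcal I_a$,
$$\|\hat v_{j,a}^{1/2}(I-F_j)\|+\|(I-F_j)\hat v_{j,a}^{1/2}\|=O(\mu^{-1/2}).$$
Combine this with $v_{i,a}\preceq2\hat v_{j,a}$ and Lemma IV.2(b). For $j\le i$ and $W\in\{\sigma_i,\chi_i-I\}$, we get
$$\|W(I-F_j)\|_\infty+\|(I-F_j)W\|_\infty=O(\tau),\qquad\tau:=\lambda e^\beta\mu^{-1/2}. \tag{11}$$

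*Compression.* For an $i$-diagonal $W$, put
$$\langle W\rangle_i:=F_0\cdots F_{i-1}\,W\,F_{i-1}\cdots F_0 .$$
Let $S\in\mathcal P_j$. If $j\ge i$, this matrix commutes with $I_S$. If $j<i$, then $I_S$ commutes with $F_0,\dots,F_j$, so $I_S\langle W\rangle_i$ and $\langle W\rangle_iI_S$ both factor through $I_SF_j$. In either case,
$$\operatorname{cr}_S(\langle W\rangle_i)\le e^{O(\beta)}k_S. \tag{12}$$

Unrolling (8) gives $Z=\sum_{k=0}^hA_k(\mathbb E_k\Pi_*)B_k$. Here $A_k$ is the product of the at most $q$ cutoffs met on the way from $[0,h]$ to $[k,k]$, and $B_k$ is the same product in reverse order. All partial products of cutoffs or of filters have norm $O(1)$.

For $k\ge1$, the last sine factor of $A_k$ is $\sigma_{k-1}$, and it is followed only by factors $\chi_i$ with $i\ge k$. Hence $A_k$ is a sum of at most $q$ terms, each ending in $\sigma_{k-1}$ or in some $\chi_i-I$ with $i\ge k$. By (11), $\|A_k(I-F_j)\|_\infty=O(q\tau)$ for all $j<k$. Likewise, $\|(I-F_j)B_k\|_\infty=O(q\tau)$.

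We use the identities
$$I-F_0\cdots F_{i-1}=\sum_{j<i}F_0\cdots F_{j-1}(I-F_j)=\sum_{j<i}(I-F_j)F_{j+1}\cdots F_{i-1},$$
and their analogues for the reverse order. They show that replacing $\mathbb E_k\Pi_*$ by $\langle\mathbb E_k\Pi_*\rangle_k$ changes the $k$th term by $O(\gamma hq\tau)$. Next, replace each $\sigma_i$ by $\langle\sigma_i\rangle_i$ and each $\chi_i$ by $I+\langle\chi_i-I\rangle_i$. By (11), each factor changes by $O(h\tau)$. The total error is $O(\gamma h^2q\tau)\le\delta/2$.

Finally, replace the cutoffs inside the brackets by sufficiently long Taylor polynomials, which are still $i$-diagonal. The result $\widetilde Z$ belongs to $\mathcal{RH}_\infty$ and is within $\delta$ of $Z$. It is a sum of $h+1$ products of at most $2q+1$ factors, each obeying the bound in (12). Subadditivity of the cut rank finishes the proof. ∎

**Proof of Proposition IV.3.** The rank bound follows from (9), since the first factor has cut rank at most $k_S$ and $t\le e^{O(\beta)}$.

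*A nearby exact projection.* Put $\rho:=\rho_t=1-T^{-2}$ and $Z_\rho(z):=Z(\rho z)$. For $|z|=1$, the matrix $Z_\rho(z)$ is a Poisson average of $Z(ze^{\mathrm i\theta})$. The kernel has mass $O(1/T)=O(\delta)$ on $|\theta|>\pi/T$. For the remaining $\theta$, we have $\|P(ze^{\mathrm i\theta})-P(z)\|\le\delta$. All of Proposition IV.1 therefore holds for $Z_\rho$.

Define $\Pi':=\Pi_*+\Pi_*Z_\rho(I-\Pi_*)$. It satisfies (1), and on the circle
$$\Pi'-Z_\rho=\Pi_*(I-Z_\rho)P\,\Pi_*-(I-\Pi_*)(I-P)Z_\rho .$$
By the maximum principle, $\Pi'(z)$ is within some $\delta_1=O(\gamma^3\delta)$ of both $Z(\rho z)$ and $\widetilde Z(\rho z)$ throughout $\overline{\mathbb D}$. For small $c_0$, we have $\|\Pi'\|_\infty,\|\widetilde Z\|_\infty\le2\gamma$.

With respect to $w$, $(u,y)$ and $e$, the identities (1) give
$$\Pi'=\begin{bmatrix}I&0&0\\ \Pi'_{cw}&\Pi'_c&0\\ *&*&0\end{bmatrix},\qquad(\Pi'_c)^2=\Pi'_c,\qquad\Pi'_c\Pi'_{cw}=0. \tag{13}$$
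Away from the poles of $G$, the matrix $\Pi'_c$ fixes every vector in the graph of $G_{22}$.

*Transport.* Fix $z\in\overline{\mathbb D}$, and put $W_i:=\widetilde Z_c(\rho_iz)$ and $R_i:=\Pi'_c(\rho_iz/\rho)$. Then $R_i^2=R_i$ and $\|W_i-R_i\|\le\delta_1$. Cauchy's estimate bounds the derivative of $\widetilde Z$ at $\zeta$ by $2\gamma/(1-|\zeta|)$, so
$$\|W_i-W_{i-1}\|\le2\gamma\ln\frac{1-\rho_{i-1}}{1-\rho_i}\le\frac14 .$$

Let $L_{-1}$ be the first factor of (9), and let $L_i:=L_{i-1}W_i$. We claim that
$$|xW_i|\ge|x|/2\quad\text{for every } x \text{ in the row space of }L_{i-1}. \tag{14}$$
For $i=0$, the vector $x^*$ lies in the graph of the real matrix $G_{22}(z_\circ)$. Hence $x\Pi'_c(z_\circ)x^*=|x|^2$, and so $|x\Pi'_c(z_\circ)|\ge|x|$. Since $\rho_0=0$, the matrix $W_0$ is within $\delta_1$ of $\Pi'_c(0)$. This gives (14) when $z_\circ$ is close to $0$.

Suppose (14) holds for $i$. Every vector $x'=xW_i$ in the row space of $L_i$ then satisfies
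$$|x'(I-R_i)|=|x(W_i-R_i)(I-R_i)|\le6\gamma\delta_1|x'| . \tag{15}$$
For $i<t$, it follows that $|x'-x'W_{i+1}|\le(6\gamma\delta_1+\delta_1+\frac14)|x'|\le|x'|/2$. This proves (14) for $i+1$. In particular, $L(z)=L_t$ has full row rank, and (15) holds with $R_t=\Pi'_c(z)$. The error in (15) does not grow with $i$.

*The closed loop.* Let $x=(x_w,x_c,0)$ belong to the row space of $\mathcal L(z)$. By (13),
$$x(I-\Pi')=\big(-x_c(I-\Pi'_c)\Pi'_{cw},\ \ x_c(I-\Pi'_c),\ \ 0\big).$$
Hence $|x(I-\Pi')|\le\delta_2|x|$, with $\delta_2=O(\gamma^5\delta)\le1/2$. If $xV=0$, then $x\Pi'=0$ and so $x=0$. The square matrix $\mathcal LV$ is therefore nonsingular on $\overline{\mathbb D}$, that is, $L$ is admissible.

We have $\Pi_L\Pi'=\Pi'$, and the row space of $\Pi_L$ is that of $\mathcal L$. Consequently,
$$\|\Pi_L-\Pi'\|=\|\Pi_L(I-\Pi')\|\le\delta_2\|\Pi_L\| .$$
This gives $\|\Pi_L\|_\infty\le4\gamma$ and $\|\Pi_L-Z_\rho\|_\infty=O(\gamma^6\delta)=O(c_0\varepsilon)$. Proposition IV.1(b) completes the proof, for $c_0$ small enough. ∎

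**Proof of Theorem III.1.** Take $L$ from Proposition IV.3, and replace $Y$ by $Y+xI$ for a small real $x$ that makes $Y(\infty)+xI$ invertible. This preserves the cut ranks, admissibility and the strict form of (4). With $c_0$ and $C_0$ now fixed, we have $\ln\lambda=O(\ln\ln\Lambda)$. Hence
$$\beta=O\big(\gamma^6\varepsilon^{-1}\ln(h+1)\ln\ln\Lambda\big),$$
which gives the stated $M$. ∎

**Proof of Lemma IV.3.** Enlarge the grid to side $2^h$ by adding sites without signals. For each dyadic box $S$, Smith forms provide two matrices over $\mathcal{RH}_\infty$:

- a right invertible $B_S$ whose rows span the rational row space of $L[S^c,S]$;
- a left invertible $A_S$ whose columns span the rational column space of $L[S,S^c]$.

Let $S'$ have children $S_1,\dots,S_{2^d}$. The rows of $B_{S'}$, restricted to $S_i$, lie in the rational row space of $B_{S_i}$. The analogous statement holds for the columns of $A_{S'}$. Using the stable one-sided inverses, we obtain stable matrices $R_{S'},R'_{S'},C_{il}$ with
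$$B_{S'}=R_{S'}\operatorname{diag}(B_{S_i}),\qquad A_{S'}=\operatorname{diag}(A_{S_i})R'_{S'},\qquad L[S_i,S_l]=A_{S_i}C_{il}B_{S_l}\quad(i\ne l).$$

The vectors $x_S:=B_S\omega_S$ can thus be computed from the single sites upwards. Starting with the empty vector at the root, compute downwards
$$x'_{S_i}:=(R'_{S'}x'_{S'})_i+\sum_{l\ne i}C_{il}x_{S_l}.$$
By induction, $A_Sx'_S=L[S,S^c]\,\omega_{S^c}$. At a single site $S$, the required output is therefore $L[S,S]\omega_S+A_Sx'_S$.

For a box of side $2^j$, each of $x_S$ and $x'_S$ has at most $k2^{j(d-1)}$ entries. If $d=1$, store them at the first site of the box. The upward and downward matrix products of that box then need $O(k)$ signals per site.

If $d=2$, spread them evenly along the bottom row of the box. Each product then has $O(k)$ inputs and outputs in every column of the box. Carry each input along its column to the diagonal, and copy it from there along the whole row. Accumulate each output as a running sum along its own column, which meets every row, and carry it to its storage site. This again uses $O(k)$ signals per site.

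The boxes of one level are disjoint, so the total load is $O(kh)$. Finally, fold each coordinate by $x\mapsto\min(x,2\ell+1-x)$. This fixes the original sites, does not increase distances, and multiplies the load by at most $4$. ∎

**Proof of Lemma IV.4.** Put $R:=8k+1$. If $\ell<R$, there is nothing to prove. Otherwise, partition each axis into intervals of length between $R$ and $2R-1$, which divides the grid into cells. Consider
$$\mathsf S:=\begin{bmatrix}I-\mathsf A&-\mathsf B\\ \mathsf C&\mathsf D\end{bmatrix}.$$
Its upper left block is unimodular, and its Schur complement is $L$.

Let a cell contain $m_0\ge R^d$ commands and $k_0$ entries of $\xi$. It then owns $k_0+m_0$ rows of $\mathsf S$. These rows involve its own entries of $\xi$ and $f_0$ entries from adjacent sites, where
$$f_0\le8kR^{d-1}<m_0 .$$
The corresponding block $\mathsf S_0$, of size $(k_0+m_0)\times(k_0+f_0)$, is therefore strictly tall.

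Rank-deficient complex matrices of this size form a variety of codimension at least $2$. The constant matrices $\Delta$ for which $\mathsf S_0(z)+\Delta$ loses rank at some $z$ thus lie in a proper algebraic subset. Such a subset contains no open set of real matrices. We can therefore choose an arbitrarily small real $\Delta$ so that $\mathsf S_0+\Delta$ has full column rank on $\overline{\mathbb D}$.

Perturb every cell in this way, obtaining $\mathsf S'$. Its upper left block remains unimodular, and its Schur complement $L'$ is admissible and as close to $L$ as desired.

By the Smith form, unimodular row operations within each cell reduce $\mathsf S_0+\Delta$ to $[\,I\ \ 0\,]^\top$. The cell's rows now fall into three groups:

- $k_0$ rows, each involving one of its own entries of $\xi$, with coefficient $1$, and no other entry;
- $f_0$ rows, each involving one entry from an adjacent cell in the same way;
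- $m_0-f_0$ rows free of $\xi$.

From each row in the second group, subtract the first-group row of the adjacent cell that owns the same entry. Every cell now has $m_0$ rows free of $\xi$, which we assign to its commands. They involve $\omega$ only within distance $4R$ of any site of the cell. Let $L^\sharp$ collect these rows.

The matrix $\mathsf S'$ is row equivalent over $\mathcal{RH}_\infty$ to both
$$\begin{bmatrix}I&*\\0&L'\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&*\\0&L^\sharp\end{bmatrix}.$$
Hence $L'$ and $L^\sharp$ generate the same row module. They have equally many rows and $L'$ has full row rank, so $L^\sharp=UL'$ with $U$ unimodular. ∎

**Proof of Theorem III.2.** (a) Apply Theorem III.1 to the dyadic hierarchy, with $k_S=\nu2^{j(d-1)}$. Then apply Lemmas IV.3 and IV.4. By the continuity and invariance properties of (2), we obtain an admissible $[\,Y\ \ {-X}\,]$ of radius $O(\nu Mh)$ for which the inequalities in (4) remain strict.

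Adding a small generic multiple of $I$ to $Y$ preserves these properties and makes both $Y(\infty)$ and $Y^{\rm diag}(\infty)$ invertible. The pair (3) has the same radius bound. Since $h=O(\ln\Lambda)$, this proves (6).

(b) The TFM $G_{22}$ also satisfies (5). Choose a stabilizing $K_*$ with
$$1/b(K_*)\le1/b_{\rm opt}+\varepsilon/2\le2/b_{\rm opt},$$
and apply (a) to $G_{22}$ with tolerance $\varepsilon/2$. Then $1/b(K)\le1/b_{\rm opt}+\varepsilon$. Since $b_{\rm opt}\le1$, it follows that $b(K)\ge(1-\varepsilon)b_{\rm opt}$. ∎
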